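# On the Exact Classification Threshold of Graph Attention with Arbitrary Edge Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph attention layer can use the features of an edge to decide how much a neighbor should count. We determine how much this helps node classification in the two-class contextual stochastic block model (CSBM). Fountoulakis, He, Lattanzi, Perozzi, Tsitsulin and Yang studied the order of the perfect classification threshold for Gaussian edge features that are either very clean or noisy. We find the threshold with its exact constant, optimized over all attention functions, for arbitrary edge feature distributions on sparse and dense graphs. We also find the optimal attention function and the exponent of the number of errors below the threshold, and we extend the lower bound to trained parameters. For Gaussian edge features this closes the gap between the clean and noisy regimes. It also shows that noisy edge features can make attention polynomially better than graph convolution, which corrects an earlier negative result.

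## 1 Introduction

Relational data often carry attributes on edges as well as on nodes. A payment has an amount, a review has a rating, and a chemical bond has a type. Graph convolution ignores such attributes and averages over all neighbors equally. Graph attention [2] can turn them into weights, so that the average is taken mostly over the useful neighbors.

Weighting has a price. It can separate the class means, but it also reduces the effective number of neighbors, so less noise is averaged away. This paper solves the trade-off for one attention layer on the CSBM [3].

### 1.1 Motivation and goals

Our starting point is the work of Fountoulakis et al. [1]. Let $p,q$ be the intra- and inter-class edge probabilities and $\bar p=\max(p,q)$. Let $m$ and $\lambda$ be the signal-to-noise ratios of the Gaussian node and edge features. Assume $p,q=\Omega(\log^2n/n)$. For clean edge features, $\lambda=\omega(\sqrt{\log n})$, Theorem 2 of [1] gives

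$$\text{success if } m=\omega\Big(\sqrt{\tfrac{\log n}{n\bar p}}\Big),\qquad \text{failure if } m\le K\sqrt{\tfrac{(1-\bar p)\log n}{n\bar p}}.$$

For noisy edge features, $\lambda=O(1)$, Theorem 4 of [1] states the same bounds multiplied by $(p+q)/|p-q|$.

Several questions remain. Intermediate values of $\lambda$ are not covered. The two bounds differ by an unbounded factor, and further by $\sqrt{1-\bar p}$. Failure is considered only for particular attention functions and for a classifier chosen before the data are seen. Our goal is a single threshold that settles all of these.

### 1.2 Contributions

1. *An exact threshold for arbitrary edge features.* We define an exponent $J(m)$ such that the threshold of the best attention function is $nJ(m)=\log n$. If $nJ(m)=\alpha\log n$ with $\alpha<1$, the optimal number of errors is $n^{1-\alpha+o(1)}$. The lower bound covers every measurable attention function.
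2. *The optimal attention function.* When the threshold tends to zero, it equals $\sqrt{2(1-\Gamma)\log n/(n\Gamma)}$ for an explicit number $\Gamma$. It is attained by weights that are a ReLU of the posterior probability that an edge is intra-class.
3. *Clean edge features.* The threshold is $2\sqrt{(1-\bar p)\log n/(n\bar p)}$, until this reaches a floor of order $n^{-1/2}$. It is enough that $\lambda\ge\sqrt{2\log\log n}$, or just $\lambda\to\infty$ if $\bar p$ is bounded away from one.
4. *Noisy edge features.* The factor $(p+q)/|p-q|$ must be replaced by $\big(\frac{|p-q|}{p+q}+\min(\lambda,1)\big)^{-1}$. Part 2 of Theorem 4 in [1] therefore fails when $|p-q|/(p+q)$ is much smaller than $\lambda$.
5. *Trained parameters.* If the classifier and an attention network with $n^{o(1)}$ parameters are fitted to the labeled data, the same lower bound holds with $m^2$ replaced by $m^2+d/n$, where $d$ is the node feature dimension. This bound is also sharp.

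## 2 Relevant Work

Baranwal, Fountoulakis and Jagannath [4] studied linear separability of the CSBM after a graph convolution. Attention computed from node features is analyzed in [5] for one layer, in [6] for several layers, and in [7] with gating and temperature. These works have no edge features. As far as we know, [1] is still the strongest result on attention with edge features, and it is the closest to ours. The centering that we use on almost complete graphs is related to the removal of the top eigenvector in [8].

Exact recovery by unrestricted algorithms is well understood for the CSBM [9, 10] and for weighted and attributed block models [11, 12, 13]. Wang and Wang [9] also give sharp results for linear graph convolution with weighted self-loops. These results do not determine what an attention layer can do. An unrestricted algorithm can often recover the partition from the edges alone, while the layer must read the label from a nonnegative average of node features.

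Lelarge, Massoulié and Xu [14], following [15], showed that the function called $\theta$ below maximizes a signal-to-noise ratio over signed edge weights in the sparse labeled block model. Proposition 2 is the analogue for nonnegative weights at any density.

Our proofs use exponential tilting and change of measure. These are classical [17], and were used for labeled block models in [16]. We control the dependence between nodes with Finner's inequality [18], as in the theory of read-$k$ families [19]. The main new step is Lemma B.1, which makes tilting work for all attention functions without moment conditions.

## 3 Preliminaries

### 3.1 The contextual stochastic block model with arbitrary edge features

The labels $y_1,\dots,y_n$ are independent uniform signs. The node features are $x_i=y_i(\mu+\sigma g_i)\in\mathbb R^d$, with independent $g_i\sim N(0,I)$. We write $X=(x_i)$ and $\bar x=\frac1n\sum_ix_i$.

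Let $Q_+,Q_-$ be probability measures on a measurable space $\mathcal S$, and let the extra symbol $\star$ mean "no edge". The law $P_+$ draws from $Q_+$ with probability $p$ and gives $\star$ otherwise. The law $P_-$ is defined in the same way from $q$ and $Q_-$. Given $(X,y)$, the variables $E_{ij}=E_{ji}\sim P_{y_iy_j}$, $i<j$, are independent. The neighborhood of $i$ is $N_i=\{j\ne i:E_{ij}\ne\star\}$. Put

$$M=\frac{P_++P_-}2,\qquad \theta=\frac{dP_+-dP_-}{dP_++dP_-}\in[-1,1].$$

The model of [1] is the *Gaussian case* $Q_\pm=N(\pm\nu,\zeta^2I)$, with $\lambda=\|\nu\|/\zeta$. In this case $Z(E)=\nu^TE/(\zeta\|\nu\|)$ has law $N(\pm\lambda,1)$, and $\theta=\tanh(\lambda Z+\frac12\log\frac pq)$ on $\mathcal S$.

### 3.2 Assumptions

All model parameters may depend on $n$. "With high probability" (whp) means with probability $1-o(1)$, and $\Phi$ is the standard normal distribution function. The negative results use one assumption on $p,q$ and the signal level $m$.

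**(A)** There is a constant $\eta\in(0,1)$ such that, for each $n$, either $\min(p,q)\le1-\eta$ or $m\le1/\eta$.

This excludes only an almost complete graph combined with diverging node signal. Some condition of this kind is needed. On the complete graph, the average over $N_i$ minus $\bar x$ equals $-(x_i-\bar x)/(n-1)$. For large $m$ this reveals $y_i$ even if the edges carry no information.

### 3.3 Graph attention

An attention function is any measurable $\Psi:\mathcal S\to\mathbb R$. The layer computes

$$\hat x_i=\sum_{j\in N_i}\gamma_{ij}x_j,\qquad \gamma_{ij}=\frac{\exp\Psi(E_{ij})}{\sum_{k\in N_i}\exp\Psi(E_{ik})}.$$

Given a unit vector $w$ and a bias $b$, node $i$ is correctly classified if $N_i\neq\emptyset$ and $y_i(w^T\hat x_i+b)>0$. Let $\mathrm{err}(\Psi,w,b)$ be the number of remaining nodes. Classification is *perfect* if $\mathrm{err}=0$. We call $\Psi$ or $w$ *fixed* if it depends on $n$ and the model parameters but not on the sample.

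A *weight* is a bounded measurable $f:\mathcal S\cup\{\star\}\to[0,\infty)$ with $f(\star)=0$. It plays the role of $e^\Psi$. We write

$$a_\pm=\int f\,dP_\pm,\quad v_\pm=\mathrm{Var}_{P_\pm}f,\quad \bar a=\tfrac{a_++a_-}2,\quad \delta=\tfrac{a_+-a_-}2,\quad v=\tfrac{v_++v_-}2.$$

Then $\mathrm{Var}_Mf=v+\delta^2$ and $\mathrm{Cov}_M(f,\theta)=\delta$.

## 4 Results

We state the general threshold and evaluate it. We then turn to clean and noisy Gaussian features, and finally to training. Full proofs are in the appendices.

### 4.1 Arbitrary edge features

Let $s$ be a uniform sign and $g\sim N(0,1)$ be independent of it. Define

$$J(m)=\max_{\chi=\pm1}\ \sup_{\text{weights } f}\ -\mathbb E_{s,g}\log\int e^{-(\chi ms+g)f}\,dP_s .$$

The sign $\chi$ says whether the layer attends to intra-class or to inter-class edges.

**Theorem 1.** *Let $\alpha,\varepsilon>0$ be constants and let $nm^2\to\infty$.*

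1. *If $\|\mu\|=\sigma m$ and $nJ(m)\ge\alpha\log n$, there are a fixed $\Psi$ and $w=\pm\mu/\|\mu\|$ such that whp*
$$\mathrm{err}(\Psi,w,-w^T\bar x)\le n^{1-\alpha+\varepsilon}.$$
*In particular, perfect classification is achieved whp if $\alpha>1$. If $\min(p,q)$ is bounded away from one, the bias can be set to zero.*
2. *If $\|\mu\|\le\sigma m$, (A) holds, and $nJ(m)\le\alpha\log n$ with $\alpha<1$, then for every fixed $\Psi$ and $w$, whp*
$$\min_b\mathrm{err}(\Psi,w,b)\ge n^{1-\alpha-\varepsilon}.$$

*Proof sketch.* Given the node features, the unnormalized score of a node is a sum of independent terms. For bounded weights, a Chernoff bound gives part 1. In part 2 the weight $e^\Psi$ may have arbitrarily heavy tails. We shift it by a quantile, rescale it and clip it, choosing the scale so that the associated tilt has a prescribed entropy. We then forbid the clipped edges that would help the node, which costs little extra entropy. Under the resulting law the node is misclassified. The same construction shows that bounded weights nearly attain $J$. Since an edge affects only two nodes, Finner's inequality turns the bound for one node into a bound on the number of errors.

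*Discussion of Theorem 1.* The condition $nm^2\to\infty$ is necessary for success. No rule that is not given labels recovers $y$ with probability above $\Phi(\sqrt n\|\mu\|/\sigma)$; see Lemma A.4. In the definition of $J$, the expectation over $(s,g)$ is outside the logarithm because all nodes aggregate the same node features. On dense graphs this produces the factor $1-\bar p$.

### 4.2 The optimal attention function

For $\chi=\pm1$, choose $\tau_\chi\in[0,1]$ that solves $\tau=\int_{\mathcal S}(\chi\theta+\tau)_+\,dM$. A solution exists, because the right side is continuous, nonnegative at $0$ and at most $1$ at $1$. Define

$$f_\chi=(\chi\theta+\tau_\chi)_+\mathbf 1_{\mathcal S},\qquad \Gamma=\max_{\chi}\mathrm{Var}_Mf_\chi,\qquad m_*=\sqrt{\frac{2(1-\Gamma)\log n}{\Gamma n}},$$

with $m_*=\infty$ if $\Gamma=0$.

**Proposition 2.** *Every weight satisfies $(1-\Gamma)\delta^2\le\Gamma v$. For the maximizing $\chi$, the weight $f_\chi$ has $\chi\delta=\Gamma$ and $v=\Gamma(1-\Gamma)$. Moreover,*
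$$\tfrac13\int\theta^2dM\le\Gamma\le\int\theta^2dM,\qquad 2(1-\bar p)\Gamma\le\bar p(1-\Gamma).$$

**Theorem 3.** *Suppose that $m_*\to0$. Let $m=\|\mu\|/\sigma$, and let $\varepsilon\in(0,1)$ and $\alpha>0$ be constants.*

1. *If $m\ge(1+\varepsilon)m_*$ and $nm^2\to\infty$, then $\Psi=\log(f_\chi+c_n)$, $w=\chi\mu/\|\mu\|$ and $b=-w^T\bar x$ classify perfectly whp. Here $\chi$ is the maximizing sign and $c_n>0$ is sufficiently small.*
2. *If $m\le(1-\varepsilon)m_*$ and $nm_*^2\to\infty$, then for every fixed $\Psi$ and $w$, whp no bias gives perfect classification.*
3. *If $m^2=\alpha m_*^2$ and $nm^2\to\infty$, then $nJ(m)=(\alpha+o(1))\log n$.*

*Proof sketch.* For small $m$, the exponent of a weight is controlled by the quadratic $m|\delta|-v/2$. Proposition 2 maximizes this quadratic.

On sparse graphs there is a formula for every $m$, which includes graphs of logarithmic degree.

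**Proposition 4.** *If $\bar p\to0$, Theorem 1 holds with $J$ replaced by*
$$J^{\rm sp}(m)=\max_{\chi=\pm1}\int_{\mathcal S}\max_{t\ge0}\Big[1-e^{t^2/2}\big(\cosh mt-\chi\theta\sinh mt\big)\Big]dM .$$

*Discussion of Theorem 3 and Proposition 4.* When $\mathcal S$ is one point, attention is graph convolution, and $m_*$ becomes

$$m_{\rm GC}=\frac{2\sqrt{p(1-p)+q(1-q)}}{|p-q|}\sqrt{\frac{\log n}n}.$$

As $m\to\infty$, the integral in $J^{\rm sp}$ tends to $\frac12\int_{\mathcal S\cap\{\chi\theta>0\}}(\sqrt{dP_+}-\sqrt{dP_-})^2$. This is one side of the squared Hellinger distance that governs unrestricted recovery [11, 12]. The other side is lost because attention coefficients are nonnegative.

### 4.3 Clean edge features

**Theorem 5.** *Consider the Gaussian case with $n\bar p/\log n\to\infty$. Let $m=\|\mu\|/\sigma$, let $\varepsilon\in(0,1)$ be a constant, and put*
$$m_c=2\sqrt{\frac{(1-\bar p)\log n}{n\bar p}}.$$

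1. *Suppose that $\Phi(-\lambda)=o(1-\bar p+1/\log n)$. If $m\ge(1+\varepsilon)m_c$ and $nm^2\to\infty$, then some fixed $\Psi$ and $w$ classify perfectly whp with $b=0$.*
2. *For any $\lambda$, if $m\le(1-\varepsilon)m_c$ and $(1-\bar p)\log n\to\infty$, then for every fixed $\Psi$ and $w$, whp no bias gives perfect classification.*

*Proof sketch.* For part 1, keep the edges on one side of the hyperplane $Z=0$. A small fraction of wrongly kept edges is harmless. For part 2, Proposition 2 gives $m_*\ge m_c$.

*Discussion of Theorem 5.* The hypothesis on $\lambda$ holds whenever $\lambda\ge\sqrt{2\log\log n}$. It reduces to $\lambda\to\infty$ when $\bar p$ is bounded away from one. The factor $\sqrt{1-\bar p}$, which appears only in the negative result of [1], is thus part of the true threshold. If $(1-\bar p)\log n=O(1)$, then $m_c=O(n^{-1/2})$. In that range, part 1 and Lemma A.4 show that $nm^2\to\infty$ is necessary and sufficient.

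### 4.4 Noisy edge features

**Theorem 6.** *Consider the Gaussian case with $p,q,\lambda>0$ and $\bar p\le1-\eta$ for a constant $\eta>0$. Let $m=\|\mu\|/\sigma$ and $\Delta=|p-q|/(p+q)$, and suppose that*
$$m_0=\frac1{\Delta+\min(\lambda,1)}\sqrt{\frac{\log n}{n(p+q)}}\to0 .$$
*Then $m_*=\Theta(m_0)$, and there are constants $C,c>0$, depending only on $\eta$, such that the following hold.*

1. *Let $\chi=1$ if $p\ge q$ and $\chi=-1$ otherwise. If $m\ge Cm_0$, then $\Psi=\log(2+\chi\tanh Z)$, $w=\chi\mu/\|\mu\|$ and $b=0$ classify perfectly whp.*
2. *If $m\le cm_0$, then for every fixed $\Psi$ and $w$, whp no bias gives perfect classification.*
3. *If $p\ne q$ and $\lambda$ are constants, then $m_*/m_{\rm GC}$ is a constant strictly smaller than one.*

*Proof sketch.* The weight in part 1 has $|\delta|$ of order $(p+q)(\Delta+\min(\lambda,1))$ and $v=O(p+q)$. An estimate of $\int\theta^2dM$ shows that no weight improves on this by more than a constant factor.

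*Discussion of Theorem 6.* The function in part 1 is a Lipschitz function of a linear form, so it lies in the class studied in [1]. Take
$$p=\tfrac12,\qquad q=\tfrac12-n^{-1/4},\qquad \|\nu\|=\zeta=1,\qquad m=n^{-1/3}.$$
Here $m_0=\Theta(\sqrt{\log n/n})$, so classification is perfect whp. Part 2 of Theorem 4 in [1] asserts failure up to $m$ of order $n^{-1/4}\sqrt{\log n}$, so it cannot hold as stated.

The step responsible is part 3 of the appendix version of their Proposition 3. There, an $O(p/q)$ bound on the ratio of two attention masses is taken to imply an $O(\Delta)$ bound on their difference. This does not follow when $p/q\to1$. In the setting of Theorem 6, the order stated in [1] is correct exactly when $\min(\lambda,1)=O(\Delta)$.

### 4.5 Trained parameters

An unrestricted trained $\Psi$ can memorize which continuous edge features belong to intra-class edges, so its complexity must be limited. Call a class $\mathcal F$ of attention functions *small* if there are

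- a deterministic set $\mathcal S_n\subseteq\mathcal S$ that whp contains all observed edge features, and
- a deterministic list of $\exp(n^{o(1)})$ attention functions such that each $\Psi\in\mathcal F$ is uniformly within $n^{-4}$ of one of them on $\mathcal S_n$.

For example, in the Gaussian case with $\|\nu\|,\zeta\le n$, a ReLU architecture of bounded depth with $n^{o(1)}$ parameters in $[-n,n]$ gives a small class. To see this, round the parameters to a polynomially fine grid.

**Theorem 7.** *Let $\alpha,\varepsilon>0$ be constants, $d=n^{o(1)}$ and $\|\mu\|\le\sigma n$. Put $m^2=\|\mu\|^2/\sigma^2+d/n$, and suppose that $nm^2\to\infty$.*

1. *If $nJ(m)\ge\alpha\log n$, then whp $\mathrm{err}(\Psi,w,-w^T\bar x)\le n^{1-\alpha+\varepsilon}$ for a fixed $\Psi$ and $w=\pm\hat\mu/\|\hat\mu\|$, where $\hat\mu=\frac1n\sum_jy_jx_j$.*
2. *If (A) holds, $nJ(m)\le\alpha\log n$ with $\alpha<1$, and $\mathcal F$ is small, then whp*
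$$\min_{\Psi\in\mathcal F,\ \|w\|=1,\ b\in\mathbb R}\mathrm{err}(\Psi,w,b)\ge n^{1-\alpha-\varepsilon}.$$

*Proof sketch.* The signal available to a trained $w$ is $\|\hat\mu\|\approx\sigma m$. Given the node features, the lower bound of Theorem 1 holds with a small margin and fails with probability $\exp(-n^{\Omega(1)})$. This allows a union bound over a net.

*Discussion of Theorem 7.* Part 2 applies to the minimizer of any loss, which addresses the limitation to fixed $w$ raised in [1]. Part 1 shows that training can change the answer. For constants $p\ne q$ in $(0,1)$, a sufficiently large multiple of $\log n$ noise coordinates is enough to fit all labels, even if $\mu=0$.

## 5 Conclusion

One exponent determines the perfect classification threshold of a graph attention layer with edge features, and the number of errors below it. The answer requires no distinction between clean and noisy features.

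Our results are asymptotic. They concern two classes and one head without self-loops, with attention computed from edge features. Natural next questions are the critical window around $nJ=\log n$, several heads, and attention that uses node and edge features together.

## Appendix A. Elementary results

Write $\ell=\log n/n$, $\kappa_0=m/\sqrt{1+m^2}$ and $[x]_T=\max(-T,\min(x,T))$, and set $\operatorname{sgn}0=1$. The condition $nm^2\to\infty$ is equivalent to $\sqrt n\,\kappa_0\to\infty$. For $|\kappa|<1$ put
$$\rho=\sqrt{1-\kappa^2},\qquad \xi=\xi_\kappa=\kappa s+\rho g.$$

Call $h$ *admissible* if $h-h(\star)$ is a weight. For such $h$, define $a_s,v_s,\bar a,\delta,v$ as in Section 3.3, and let

$$\Lambda_s(x)=\log\int e^{-xh}dP_s,\qquad \psi_s(x)=\Lambda_s(x)+a_sx,\qquad dR_{s,x}=e^{-xh-\Lambda_s(x)}dP_s,$$
$$k_s(x)=\mathrm{KL}(R_{s,x}\|P_s)=x\psi_s'(x)-\psi_s(x),$$
$$J_\kappa(h)=-\mathbb E\Lambda_s(\xi),\qquad K_\kappa(h)=\mathbb Ek_s(\xi).$$

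Since $\mathbb E\xi=0$, adding a constant to $h$ does not change $J_\kappa(h)$. Since weights form a cone, $J(m)=\sup_h\max_\pm J_{\pm\kappa_0}(h)$. From $\int h\,dR_{s,x}=a_s-\psi_s'(x)$ we obtain

$$J_\kappa(h)=\kappa\delta-\mathbb E\psi_s(\xi),\tag{1}$$
$$J_\kappa(h)-K_\kappa(h)=\kappa\delta-\mathbb E[\xi\psi_s'(\xi)]=\mathbb E\Big[\xi\int h\,dR_{s,\xi}\Big]=\frac d{dt}J_\kappa(th)\Big|_{t=1}.\tag{2}$$

We use two standard entropy inequalities, the Gibbs variational inequality and data processing for an event. For probability measures $R,P$, a bounded function $\varphi$ and an event $B$,

$$-\log\int e^{-\varphi}dP\le\mathrm{KL}(R\|P)+\int\varphi\,dR,\qquad R(B)\log\frac1{P(B)}\le\mathrm{KL}(R\|P)+\log2.\tag{3}$$

**Lemma A.1.** *Let $h$ be admissible with $|h|\le L$.*

1. *We have $v_se^{-2L|x|}\le\psi_s''(x)\le v_se^{2L|x|}$. Hence $2\psi_s(x)$ and $x\psi_s'(x)$ lie in $[0,v_sx^2e^{2L|x|}]$.*
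2. *If $L\ge1$, then $v\le100L^2K_\kappa(h)$.*
3. *If $J_\kappa(h)\ge\alpha\ell>0$, then some multiple $th$, $0<t\le1$, has $J_\kappa=\alpha\ell$, $v=O(\ell)$ and $|\kappa\delta|=O(\ell)$. The constants depend only on $\alpha$ and $L$.*
4. *If $|\kappa|\le\kappa_0$ and $r=|\kappa|/\kappa_0$, then $J_\kappa(h)\le\max_\pm J_{\pm\kappa_0}(rh)$.*
5. *For all $t>0$, $\mathbb Ee^{-t|\xi|}\le4/t$.*

*Proof.* (1) We have $\psi_s''(x)=\mathrm{Var}_{R_{s,x}}h=\min_c\int(h-c)^2dR_{s,x}$, and the density $dR_{s,x}/dP_s$ lies between $e^{-2L|x|}$ and $e^{2L|x|}$. For the second claim, integrate from $\psi_s(0)=\psi_s'(0)=0$.

(2) For $|x|\ge1$, part 1 gives $k_s(x)=\int_0^xz\psi_s''(z)\,dz\ge v_s/(2e^2L^2)$. Since $|\kappa|+\rho\ge1$, we have $\mathbb P(|\xi|\ge1\mid s)\ge\Phi(-1)$. Finally, $\Phi(-1)/(2e^2)>1/100$.

(3) Take the smallest $t$ with $J_\kappa(th)=\alpha\ell$. The derivative in $t$ is nonnegative there, so (2) gives $K_\kappa(th)\le\alpha\ell$. Part 2, applied with $\max(L,1)$, bounds $v$. Then (1) and part 1 bound $\kappa\delta$.

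(4) For the appropriate sign and an independent standard normal $g'$, the pair $(s,\ r\xi_{\pm\kappa_0}+\sqrt{1-r^2}\,g')$ has the law of $(s,\xi_\kappa)$. Apply Jensen's inequality in $g'$ to the convex function $\Lambda_s$.

(5) The density of $\xi$ is at most $1$ on $[-\frac14,\frac14]$. This is clear if $\rho\ge\frac12$. Otherwise $|\kappa|>\frac34$, and a normal density at distance $D\ge\frac12$ from its mean is at most $1/(D\sqrt{2\pi e})$. Thus $\mathbb P(|\xi|\le z)\le4z$ for all $z>0$. Integrate this against $te^{-tz}dz$. ∎

**Lemma A.2.** *Let $Y_i\in\{0,1\}$ be functions of independent random variables, each of which is an argument of at most two of the $Y_i$. If $\sum_i\mathbb EY_i\ge\Pi$, then $\mathbb P(\sum_iY_i\le\Pi/5)\le e^{-\Pi/5}$.*

*Proof.* Finner's inequality [18] states that nonnegative functions $F_i$ with this dependence structure satisfy $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^2)^{1/2}$. With $F_i=e^{-Y_i}$ it gives
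$$\mathbb Ee^{-\sum Y_i}\le e^{-(1-e^{-2})\Pi/2}\le e^{-2\Pi/5}.$$
Apply Markov's inequality. ∎

The next lemma concerns a deterministic set $W$ of unit vectors in one of two settings.

- **(F)** $\|\mu\|\le\sigma m$ and $|W|=1$.
- **(T)** $m^2=\|\mu\|^2/\sigma^2+d/n$ and $|W|\le\exp(n^{o(1)})$.

For $w\in W$, put $G_j=w^Tg_j$, $\hat m_w=w^T\hat\mu/\sigma$, $m_w=[\hat m_w]_m$, and

$$\rho_w=(1+m_w^2)^{-1/2},\qquad \kappa_w=\rho_wm_w\in[-\kappa_0,\kappa_0],\qquad z_j=\rho_w\,w^T(x_j-\bar x)/\sigma .$$

**Lemma A.3.** *Let $nm^2\to\infty$. In either setting, whp the following hold uniformly over $w\in W$ and $j$.*

1. *$z_j=y_j(\kappa_w+\rho_wG_j)+o(1)$.*
2. *$\sum_jz_j=0$, $\ \sum_jy_jz_j=n\kappa_w+o(n\kappa_0)$, and $\sum_jz_j^2\le3n$.*
3. *$\frac1n\sum_j\varphi(y_j,z_j)=\mathbb E\varphi(s,\xi_{\kappa_w})+o(1)$, uniformly over functions $\varphi$ that are bounded by $1$ and $1$-Lipschitz in the second argument.*

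*Proof.* Bars denote averages over nodes, so $\hat\mu=\mu+\sigma\bar g$. In setting (F), $|\hat m_w|\le m+O_P(n^{-1/2})$. In setting (T),

$$\|\hat\mu\|^2/\sigma^2=m^2+O_P\big(m/\sqrt n+\sqrt d/n\big)=m^2(1+o_P(1)),\tag{4}$$

because $\sqrt d\le m\sqrt n$. In both cases, whp $\hat m_w=(1+o(1))m_w$ uniformly over $W$.

Whp $\bar y=o(\kappa_0)$. Gaussian and chi-square tail bounds and a union bound show that whp, for all $w\in W$,
$$|\bar G|\le n^{-1/4},\qquad |\overline{yG}|\le n^{-1/4},\qquad \overline{G^2}\le\tfrac32.$$
We have the identities

$$w^Tx_j/\sigma=y_j(\hat m_w+G_j-\bar G),\qquad w^T\bar x/\sigma=\bar y(\hat m_w-\bar G)+\overline{yG}.\tag{5}$$

They give part 1, and also $\frac1n\sum_jy_jz_j=\rho_w\hat m_w(1-\bar y^2)+o(|\bar y|)$. Together with $(\kappa_w+\rho_wG_j)^2\le1+G_j^2$, this gives part 2.

The Dvoretzky–Kiefer–Wolfowitz inequality [20] says that the empirical distribution function of $k$ i.i.d. samples has uniform error above $t$ with probability at most $2e^{-2kt^2}$. So whp, for all $w$ and in each class, the empirical distribution function of the $G_j$ is within $n^{-1/4}$ of $\Phi$. Weak convergence implies convergence in the bounded Lipschitz metric. Part 3 now follows from part 1 and $\rho_w\le1$. ∎

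**Lemma A.4.** *Every function $\hat y$ of the node and edge data and the model parameters satisfies $\mathbb P(\hat y=y)\le\Phi(\sqrt n\|\mu\|/\sigma)$.*

*Proof.* Reveal the unordered pair $\{y,-y\}$. The edge data have the same law under both candidates. What remains is a test between two equally likely Gaussians with covariance $\sigma^2I$, whose means are at distance $2\sqrt n\|\mu\|$. The optimal test succeeds with the stated probability. ∎

## Appendix B. Proofs for arbitrary edge features

### B.1 Clipping and tilting

Fix $\alpha,\varepsilon>0$ and $\eta\in(0,1)$. Put

$$\beta=\alpha+\varepsilon,\qquad L=2\cdot10^5\beta/\varepsilon,\qquad u(x)=6400\,\beta e^{-L|x|/4}.$$

Lemma A.1(5) gives $\mathbb Eu(\xi)\le\varepsilon$. Consider the following hypothesis.

**(H)** $\kappa_0\ge n^{-1/2}$, and $J_{\pm\kappa_0}(h)\le\alpha\ell$ for all admissible $h$ with $|h|\le L$.

By Lemma A.1(4), the bound in (H) then holds for all $|\kappa|\le\kappa_0$.

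**Lemma B.1.** *Assume (H) and let $n$ be large. Let $|\kappa|\le\kappa_0$, and let $f\ge0$ be finite and measurable, possibly unbounded, with $f(\star)=0$. There are $c\ge0$ and an admissible $h$ with $|h|\le L$ such that the following hold. Here $B_x=\{h\ne L\operatorname{sgn}x\}$, and all moments and tilts refer to $h$.*

1. *If $\min(p,q)\le1-\eta$, then $c=0$.*
2. *$K_\kappa(h)\le\beta\ell$, $\ v=O(\ell)$, and $\kappa_0|\delta|=O(\ell)$.*
3. *One of two alternatives holds:*
   - *(a) For all $x$, $\ x(f-c)\le0$ on $B_x$.*
   - *(b) $J_\kappa(h)-K_\kappa(h)\le-\varepsilon\ell$, and there is $t>0$ such that, for all $x$, $\ tx(f-c)\le xh$ on $B_x$.*
4. *For all $s,x$, we have $R_{s,x}(B_x)\ge\frac12$, and $\tilde R_{s,x}=R_{s,x}(\,\cdot\mid B_x)$ satisfies*
$$\operatorname{sgn}(x)\int h\,d\tilde R_{s,x}\le\operatorname{sgn}(x)\int h\,dR_{s,x},\qquad \mathrm{KL}(\tilde R_{s,x}\|P_s)\le k_s(x)+\ell u(x).$$

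*The implied constants and the required size of $n$ depend only on $\alpha,\varepsilon,\eta$.*

*Proof.* Let $c=\inf\{z:M(f\le z)\ge\eta/2\}$. Both $M(f\le c)$ and $M(f\ge c)$ are at least $\eta/2$. If $\min(p,q)\le1-\eta$, then $M(\star)\ge\eta/2$, which gives part 1.

Let $h_t=[t(f-c)]_L$, and let $h_\infty$ be the pointwise limit as $t\to\infty$. These functions are admissible. Since $0\le k_s(x)\le2L|x|$, dominated convergence shows that $K_\kappa(h_t)$ is continuous on $[0,\infty]$. It vanishes at $t=0$. Choose a finite $t$ with $K_\kappa(h_t)=\beta\ell$ if there is one, and $t=\infty$ otherwise. Put $h=h_t$.

In both cases $K_\kappa(h)\le\beta\ell$, so Lemma A.1(2) gives $v_s\le200L^2\beta\ell$. Now apply (1) and (H) at $\operatorname{sgn}(\delta)\kappa_0$. With Lemma A.1(1), this gives $\kappa_0|\delta|\le\alpha\ell+O(v)$. Part 2 follows.

If $t=\infty$, then $B_x=\{f\le c\}$ for $x\ge0$ and $B_x=\{f\ge c\}$ for $x<0$. This is alternative (a). If $t<\infty$, then $t(f-c)\le h$ wherever $h<L$, and $t(f-c)\ge h$ wherever $h>-L$. Also, (H) gives $J_\kappa(h)-K_\kappa(h)\le(\alpha-\beta)\ell$. This is alternative (b).

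For part 4, note that $\{h\le0\}$ and $\{h\ge0\}$ both have $M$-measure at least $\eta/2$. Hence
$$\tfrac\eta2\bar a^2\le\mathrm{Var}_Mh=v+\delta^2=O(\ell+n\ell^2)=o(1).$$
So $|a_s|\le L/2$ for large $n$. Chebyshev's inequality then gives $P_s(|h|=L)\le4v_s/L^2\le800\beta\ell$. It is important that this bound does not involve $L$. By Jensen's inequality, $\Lambda_s(x)\ge-a_sx\ge-L|x|/2$. Therefore

$$r:=R_{s,x}(B_x^c)\le800\beta\ell\,e^{-L|x|/2}\le\tfrac12 .$$

Dropping subscripts, we have
$$\int h\,dR-\int h\,d\tilde R=r\Big(L\operatorname{sgn}x-\int h\,d\tilde R\Big).$$
Multiplied by $\operatorname{sgn}x$, this lies in $[0,2Lr]$. This proves the inequality for the means, and it also gives

$$\mathrm{KL}(\tilde R\|P_s)=k_s(x)+x\Big(\int h\,dR-\int h\,d\tilde R\Big)-\log(1-r)\le k_s(x)+2r(1+L|x|).$$

Since $1+z\le4e^{z/4}$, the last term is at most $\ell u(x)$. ∎

**Proposition B.2 (Uniformly bounded weights suffice).** *Let $nm^2\to\infty$ and let $0<\alpha<\alpha_1$ be constants. For every large $n$ with $J(m)\ge\alpha_1\ell$, there are $\kappa=\pm\kappa_0$ and a weight $f$ with*
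$$\|f\|_\infty=O(1),\qquad J_\kappa(f)=\alpha\ell,\qquad v=O(\ell).$$

*Proof.* Take $\varepsilon=(\alpha_1-\alpha)/3$ and $\eta=\frac12$, and suppose that (H) holds. For any weight $f$ and $\kappa=\pm\kappa_0$, Lemma B.1 and (3) give

$$J_\kappa(f)=J_\kappa(f-c)\le\mathbb E\,\mathrm{KL}(\tilde R_{s,\xi}\|P_s)+\mathbb E\Big[\xi\int(f-c)\,d\tilde R_{s,\xi}\Big].$$

The first term is at most $(\beta+\varepsilon)\ell$. The second is nonpositive under alternative (a). Under (b), it is at most $(J_\kappa(h)-K_\kappa(h))/t\le0$, by part 4 of the lemma and (2).

Thus $J(m)\le(\alpha+2\varepsilon)\ell<\alpha_1\ell$, a contradiction. So some admissible $h$ with $|h|\le L$ violates (H). Subtract $h(\star)$ and apply Lemma A.1(3). ∎

### B.2 The positive results

**Proposition B.3.** *Let $nm^2\to\infty$ and $\chi=\pm1$. Let $f$ be a weight with $\|f\|_\infty=O(1)$ and $J_{\chi\kappa_0}(f)\ge(\alpha-o(1))\ell$. Put $\Psi=\log(f+c_n)$ with $c_n>0$ sufficiently small; $c_n=0$ is allowed if $f>0$ on $\mathcal S$. Suppose that either*

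- *$m=\|\mu\|/\sigma$ and $w=\chi\mu/\|\mu\|$, or*
- *$m^2=\|\mu\|^2/\sigma^2+d/n$ and $w=\chi\hat\mu/\|\hat\mu\|$.*

*Then for every constant $\varepsilon>0$, whp $\mathrm{err}(\Psi,w,-w^T\bar x)\le n^{1-\alpha+\varepsilon}$. If $\bar a=O(|\delta|+\sqrt v)$, the same holds with bias zero.*

*Proof.* By continuity in $c_n$, and after decreasing $\alpha$ slightly, we may assume that $e^\Psi=f$ on $\mathcal S$ and $J_\kappa(f)\ge\alpha\ell$, where $\kappa=\chi\kappa_0$. Rescaling $f$ does not change the layer. By Lemma A.1(3) we may therefore assume that $J_\kappa(f)=\alpha\ell$, $v=O(\ell)$ and $|\kappa\delta|=O(\ell)$.

In both cases (5) holds with i.i.d. standard normals $G_j$ independent of $y$, and $\hat m_w=\chi m(1+o_P(1))$. In the second case this follows from (4) and the independence of $(g_j-\bar g)_j$ from $\bar g$, and hence from $w$.

Put $z_j=\rho w^T(x_j-\bar x)/\sigma$. The computation in Lemma A.3, with $\chi m$ in place of $m_w$, gives whp
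$$z_j=y_j(\kappa+\rho G_j)+o(1),\qquad \sum_jz_j=0,\qquad \sum_jy_jz_j=(1+o(1))n\kappa.$$
Also $\max_j|z_j|=O(\sqrt{\log n})$ whp.

Node $i$ is misclassified exactly when $\sum_{j\ne i}f(E_{ij})y_iz_j\le0$. Let $\pi_i$ be the probability of this event given $(X,y)$. The Chernoff bound gives

$$\log\pi_i\le\sum_{j\ne i}\Lambda_{y_iy_j}(y_iz_j)\le-\bar a\,y_i\sum_{j\ne i}z_j-\delta\sum_{j\ne i}y_jz_j+\sum_j\psi_{y_iy_j}(y_iz_j).\tag{6}$$

The first two terms add up to $-n\kappa\delta+o(\log n)$.

In the last term, replace $z_j$ by $y_j(\kappa+\rho G_j)$. By Lemma A.1(1), the change is $o(\ell)\sum_je^{C|G_j|}$ for a constant $C$, which is $o(\log n)$ whp. For each of the two signs that can be substituted for $y_i$, the new summands are i.i.d., with mean $\mathbb E\psi_s(\xi)$ and second moment $O(\ell^2)$. By Chebyshev's inequality, their sum is whp $n\mathbb E\psi_s(\xi)+o(\log n)$.

By (1), whp $\pi_i\le n^{-\alpha+o(1)}$ for all $i$. Markov's inequality gives the claim.

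With bias zero, all $z_j$ are shifted by $\rho w^T\bar x/\sigma$, which is $O_P(n^{-1/2})$ by (5). This changes the right side of (6) by $O_P(\bar a\sqrt n)+o_P(\log n)$. The change is negligible, because
$$\sqrt n(|\delta|+\sqrt v)=O\Big(\frac{\log n}{\sqrt n\kappa_0}+\sqrt{\log n}\Big)=o(\log n).\qquad∎$$

*Proof of part 1 of Theorems 1 and 7.* Apply Proposition B.2 with a constant slightly below $\alpha$, and then Proposition B.3. If $\min(p,q)\le1-\eta$, then $f(\star)=0$ gives $\frac\eta2\bar a^2\le\mathrm{Var}_Mf=v+\delta^2$, so bias zero is allowed. ∎

### B.3 The negative results

Assume (A), $nm^2\to\infty$ and $J(m)\le\alpha\ell$. Then (H) holds for every constant $\varepsilon>0$ and large $n$. Work in setting (F) or (T), and condition on $(X,y)$ in the event of Lemma A.3.

Fix $w\in W$ and an attention function $\Psi$. Let $f=e^\Psi$ on $\mathcal S$, $f(\star)=0$ and $\kappa=\kappa_w$. For a node $i$ and $j\ne i$, put

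$$s_j=y_iy_j,\qquad \xi_j=y_iz_j+n^{-2}.$$

Call $i$ *lost* if $\sum_{j\ne i}f(E_{ij})\xi_j\le0$. Equivalently, $N_i=\emptyset$ or $y_i\sum_j\gamma_{ij}z_j\le-n^{-2}$.

Call $i$ *typical* if $|z_i|\le3$ and, in case $\min(p,q)>1-\eta$, also $y_iz_i\ge1$. By Lemma A.3(3), each class has at least $c_\eta n$ typical nodes for a constant $c_\eta>0$. Indeed, we always have $\mathbb P(|\xi|\le2\mid s)\ge\frac34$. If $\min(p,q)>1-\eta$, then (A) gives $\rho_w\ge\eta/2$, so $\mathbb P(\frac32\le s\xi\le\frac52\mid s)$ is bounded below.

**Lemma B.4.** *For large $n$, uniformly in $\Psi$ and $w\in W$, each typical node is lost with conditional probability at least $n^{-\alpha-4\varepsilon}$.*

*Proof.* Take $c$ and $h$ from Lemma B.1. All sums below are over $j\ne i$. We have $\sum\xi_j=-y_iz_i+(n-1)/n^2$. Typicality, Lemma B.1(1) and Lemma A.3(2) therefore give

$$\Big|\sum\xi_j\Big|\le4,\qquad c\sum\xi_j\le0,\qquad \sum s_j\xi_j=n\kappa+o(n\kappa_0),\qquad \sum\xi_j^2\le4n.\tag{7}$$

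The law of $(s,\xi)$ is invariant under negation, so Lemma A.3(3) also holds for the pairs $(s_j,\xi_j)$.

By Lemma A.1(1) and $v=O(\ell)$, there is a constant $T$ such that
$$\mathbb E\big[[\xi]_T\psi_s'([\xi]_T)\big]\ge\mathbb E[\xi\psi_s'(\xi)]-\varepsilon\ell/2,\qquad \mathbb Eu([\xi]_T)\le2\varepsilon .$$
The three functions
$$k_s([x]_T)/\ell,\qquad [x]_T\psi_s'([x]_T)/\ell,\qquad u([x]_T)$$
are uniformly bounded and uniformly Lipschitz. Their averages over the pairs $(s_j,\xi_j)$ thus equal their expectations up to $o(1)$.

Let $P=\bigotimes_jP_{s_j}$ be the law of $(E_{ij})_j$, and let $\tilde R=\bigotimes_j\tilde R_{s_j,[\xi_j]_T}$. Since $k_s'(x)=x\psi_s''(x)$, we have $k_s([x]_T)\le k_s(x)$. Parts 2 and 4 of Lemma B.1 now give

$$\mathrm{KL}(\tilde R\|P)\le(\alpha+3\varepsilon+o(1))\log n.\tag{8}$$

Under $\tilde R$, almost surely $E_{ij}\in B_{\xi_j}$ for all $j$. Under alternative (a), this gives $\sum(f(E_{ij})-c)\xi_j\le0$, so node $i$ is lost by (7).

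Under alternative (b), the same reasoning shows that $i$ is lost whenever $S=\sum h(E_{ij})\xi_j\le0$. Use Lemma B.1(4), the fact that $\psi_s'$ has the sign of its argument, (7), and $\kappa_0|\delta|=O(\ell)$. These give

$$\begin{aligned}
\mathbb E_{\tilde R}S&\le\sum\xi_j\big(a_{s_j}-\psi_{s_j}'([\xi_j]_T)\big)\\
&\le\bar a\sum\xi_j+\delta\sum s_j\xi_j-\sum[\xi_j]_T\psi_{s_j}'([\xi_j]_T)\\
&\le n\big(\kappa\delta-\mathbb E[\xi\psi_s'(\xi)]\big)+(\varepsilon/2+o(1))\log n\\
&\le-(\varepsilon/2-o(1))\log n .
\end{aligned}$$

The last step uses (2) and alternative (b). Each factor of $\tilde R$ has density at most $2e^{2LT}$ with respect to $P_{s_j}$. Hence
$$\mathrm{Var}_{\tilde R}S\le2e^{2LT}\sum v_{s_j}\xi_j^2=O(\log n).$$
Chebyshev's inequality gives $\tilde R(S\le0)=1-o(1)$.

In both cases $\tilde R(i\text{ is lost})=1-o(1)$. The second inequality in (3), together with (8), proves the lemma. ∎

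*Proof of part 2 of Theorem 1.* Work in setting (F). Apply Lemma B.4 with a constant $\varepsilon'$ such that $5\varepsilon'<\min(\varepsilon,1-\alpha)$, and put $\Pi=c_\eta n^{1-\alpha-4\varepsilon'}$. Each $E_{ij}$ affects only whether $i$ and $j$ are lost. By Lemma A.2, each class has at least $\Pi/5\ge n^{1-\alpha-\varepsilon}$ lost nodes, except with conditional probability $2e^{-\Pi/5}$.

For any bias $b$ there is a number $b'$, not depending on $i$, such that
$$w^T\hat x_i+b=\frac\sigma{\rho_w}\Big(\sum_j\gamma_{ij}z_j+b'\Big).$$
In one of the two classes, $y_ib'\le0$. All lost nodes of that class are misclassified. ∎

*Proof of part 2 of Theorem 7.* Work in setting (T), with $W$ an $n^{-4}$-net of the unit sphere of size at most $(3n^4)^d=\exp(n^{o(1)})$. Since $\Pi$ grows as a positive power of $n$, we can take a union bound over $W$ and the list that approximates $\mathcal F$. Whp, every such pair $(\Psi,w)$ has at least $\Pi/5$ lost nodes in each class.

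Let $\Psi'\in\mathcal F$ and $\|w'\|=1$, and choose an approximating pair $(\Psi,w)$. Put $z_j'=\rho_ww'^T(x_j-\bar x)/\sigma$. Whp $\max_j\|x_j\|\le2\sigma n$ and all edge features lie in $\mathcal S_n$. Then
$$|z_j'-z_j|\le4n^{-3},\qquad \sum_j|\gamma_{ij}'-\gamma_{ij}|\le e^{2n^{-4}}-1,\qquad |z_j|\le\sqrt{3n}.$$
So $\sum_j\gamma_{ij}'z_j'$ and $\sum_j\gamma_{ij}z_j$ differ by $o(n^{-2})$. Every lost node is therefore isolated or satisfies $y_i\sum_j\gamma_{ij}'z_j'\le0$. The bias is handled as in the previous proof. ∎

## Appendix C. Proofs for the optimal attention function

*Proof of Proposition 2.* Fix $\chi$ and let $r=f_\chi-\chi\theta-\tau_\chi$. Since $\int\theta\,dM=0$, the definition of $\tau_\chi$ gives $\int r\,dM=0$. Also $r\ge0$ on $\mathcal S$, and $rf_\chi=0$ everywhere. Hence every weight has $\mathrm{Cov}_M(f,r)\ge0$, with equality for $f=f_\chi$. It follows that

$$\chi\delta\le\mathrm{Cov}_M(f,f_\chi)\le\sqrt{(v+\delta^2)\,\mathrm{Var}_Mf_\chi},\tag{9}$$

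with equality throughout for $f=f_\chi$. Taking $\chi=\operatorname{sgn}\delta$ gives $\delta^2\le\Gamma(v+\delta^2)$. The equality case gives the stated moments of $f_\chi$.

For the maximizing $\chi$, we have $\Gamma=\chi\,\mathrm{Cov}_M(f_\chi,\theta)\le(\Gamma\int\theta^2dM)^{1/2}$. This is the upper bound on $\Gamma$. For the lower bound, apply $\delta^2\le\Gamma\,\mathrm{Var}_Mf$ to the weights $(\theta)_+\mathbf 1_{\mathcal S}$, $(-\theta)_+\mathbf 1_{\mathcal S}$ and $\mathbf 1_{\mathcal S}$. This shows that $\Gamma$ is at least each of
$$\int_{\mathcal S}(\theta)_+^2dM,\qquad \int_{\mathcal S}(-\theta)_+^2dM,\qquad \theta(\star)^2M(\star).$$
These three numbers add up to $\int\theta^2dM$.

Finally, Cauchy–Schwarz gives $a_s^2\le\bar p\int f^2dP_s$, that is, $(1-\bar p)a_s^2\le\bar pv_s$. Since $|\delta|\le\max_sa_s/2$ and $v_s\le2v$, we get $2(1-\bar p)\delta^2\le\bar pv$. Apply this to $f_\chi$. ∎

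**Lemma C.1.** *Let $f$ be a weight with $\delta\ne0$, and let $\chi=\operatorname{sgn}\delta$. Suppose that*
$$\kappa_0^2\delta^2\ge(2\alpha-o(1))\ell v,\qquad \ell\|f\|_\infty=o(\kappa_0|\delta|).$$
*Then some positive multiple $tf$ has $\|tf\|_\infty\to0$ and $J_{\chi\kappa_0}(tf)\ge(\alpha-o(1))\ell$.*

*Proof.* Take $t=2\alpha\ell/(\kappa_0|\delta|)$, so that $\|tf\|_\infty\to0$. By (1), Lemma A.1(1) and $\mathbb E[\xi^2\mid s]=1$,
$$J_{\chi\kappa_0}(tf)\ge2\alpha\ell-(1+o(1))t^2v/2\ge(\alpha-o(1))\ell.\qquad∎$$

**Lemma C.2.** *If $nm^2\to\infty$ and $m^2\le\alpha m_*^2$, then $J(m)\le(\alpha+o(1))\ell$.*

*Proof.* Suppose not. Along a subsequence, Proposition B.2 gives a constant $\alpha'>\alpha$, $\kappa=\pm\kappa_0$, and uniformly bounded weights with $J_\kappa(f)=\alpha'\ell$ and $v=O(\ell)$.

Write $\psi_s(\xi)=\log(1+U)$, where $U=\int e^{-\xi(f-a_s)}dP_s-1$. Taylor's theorem gives $0\le U\le v_s\xi^2e^{\|f\|_\infty|\xi|}$, so $\mathbb EU^2=O(\ell^2)$. Integrating out $g$ and using $e^z\ge1+z$,

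$$\mathbb EU=\mathbb E_s\int\exp\Big(-\kappa s(f-a_s)+\tfrac12\rho^2(f-a_s)^2\Big)dP_s-1\ge\tfrac12\rho^2v .$$

Now use (1), the inequality $\log(1+U)\ge U-U^2/2$, Proposition 2, and $\kappa^2/\rho^2=m^2$:

$$J_\kappa(f)\le\kappa_0\sqrt{\frac{\Gamma v}{1-\Gamma}}-\frac{\rho^2v}2+O(\ell^2)\le\frac{m^2\Gamma}{2(1-\Gamma)}+O(\ell^2)\le\alpha\ell+O(\ell^2).$$

Here $\Gamma<1$ because $m_*>0$. This contradicts $\alpha'>\alpha$. ∎

*Proof of Theorem 3.* Suppose that $m^2\ge\alpha m_*^2$ and $nm^2\to\infty$. Since $m_*\to0$, we have $\kappa_0^2\ge(\alpha-o(1))m_*^2$. By Proposition 2, this is the first hypothesis of Lemma C.1 for $f_\chi$. The second holds because $\|f_\chi\|_\infty\le2$ and
$$\ell/\Gamma=m_*^2/2+\ell=o(\kappa_0).$$

Part 1 follows from Proposition B.3 with $\alpha=(1+\varepsilon)^2$. Part 3 follows from Lemmas C.1 and C.2. For part 2, apply Lemma C.2 and part 2 of Theorem 1 at the signal level $(1-\varepsilon)m_*$. This level tends to zero, so (A) holds. ∎

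*Proof of Proposition 4.* For a weight $f$ and $\kappa=\chi\kappa_0$, let

$$J_\kappa^{\rm sp}(f)=\mathbb E\big[1-e^{\Lambda_s(\xi)}\big]=\int_{\mathcal S}\Big[1-e^{\rho^2f^2/2}(\cosh\kappa f-\theta\sinh\kappa f)\Big]dM .$$

Substitute $t=\rho f$. The integrand is strictly concave in $t$, vanishes at $0$, and is negative for $t>2m$. Its maximizer over $t\ge0$ is thus a bounded continuous function of $\theta$, and it defines a weight. Hence $J^{\rm sp}(m)=\max_\chi\sup_fJ_{\chi\kappa_0}^{\rm sp}(f)$. Since $-\Lambda\ge1-e^\Lambda$, we have $J\ge J^{\rm sp}$. This transfers part 1 of Theorem 1.

For part 2, it suffices to show that $J^{\rm sp}(m)\le\alpha\ell$ implies $J(m)\le(\alpha+o(1))\ell$. Suppose not. Along a subsequence, Proposition B.2 gives uniformly bounded weights with $J_\kappa(f)=\alpha'\ell$, $\alpha'>\alpha$, and $v=O(\ell)$.

The inequality $(1-\bar p)a_s^2\le\bar pv_s$ gives $a_s^2=o(\ell)$. Also $|\Lambda_s'(x)|\le a_se^{\|f\|_\infty|x|}$ and $|\Lambda_s(x)|\le\|f\|_\infty|x|$. Therefore

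$$J_\kappa(f)-J_\kappa^{\rm sp}(f)\le\tfrac12\mathbb E\big[\Lambda_s(\xi)^2e^{|\Lambda_s(\xi)|}\big]=O(a_+^2+a_-^2)=o(\ell).$$

This contradicts $\alpha'>\alpha$. ∎

## Appendix D. Proofs for clean and noisy edge features

*Proof of Theorem 5.* Note that $m_c\to0$. For part 1, let $f$ be the indicator of $\{Z>0\}\subseteq\mathcal S$ if $p\ge q$, and of $\{Z<0\}$ otherwise. Put $\epsilon_n=\Phi(-\lambda)\to0$. The two means of $f$ are $\bar p(1-\epsilon_n)$ and $\min(p,q)\epsilon_n$. Hence

$$|\delta|\ge\tfrac12\bar p(1-2\epsilon_n),\qquad v\le\tfrac12\bar p(1-\bar p+2\epsilon_n),\qquad \bar a=O(|\delta|).$$

The assumption on $\lambda$ and the identity $\frac1{n\bar p}=\frac{1-\bar p}{n\bar p}+\frac1n$ give

$$\frac{2\ell v}{\delta^2}\le\frac{4\ell(1-\bar p+2\epsilon_n)}{\bar p(1-2\epsilon_n)^2}=(1+o(1))m_c^2+o(1/n).$$

We have $\kappa_0^2\ge((1+\varepsilon)^2-o(1))m_c^2$ and $n\kappa_0^2\to\infty$. So $\kappa_0^2\delta^2\ge2(1+\varepsilon)\ell v$ for large $n$. Moreover, $\ell/\bar p=m_c^2/4+\ell=o(\kappa_0)$. Lemma C.1 and Proposition B.3, with $\alpha=1+\varepsilon$, prove part 1.

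For part 2, the last inequality of Proposition 2 says that $m_*\ge m_c$. Also $nm_c^2\ge4(1-\bar p)\log n\to\infty$. Apply Lemma C.2 and part 2 of Theorem 1 at the signal level $(1-\varepsilon)m_c$. ∎

*Proof of Theorem 6.* Put $H=\Delta+\min(\lambda,1)\le2$. The weight $f=(2+\chi\tanh Z)\mathbf 1_{\mathcal S}$ satisfies

$$2\chi\delta=2|p-q|+(p+q)\,\mathbb E\tanh(\lambda+g),\qquad v\le\tfrac92(p+q).$$

The function $\lambda\mapsto\mathbb E\tanh(\lambda+g)$ is bounded and increasing. It vanishes at $0$ and has positive derivative there. It is therefore $\Theta(\min(\lambda,1))$, so
$$\chi\delta=\Theta((p+q)H),\qquad 2\ell v/\delta^2=O(m_0^2).$$
Proposition 2 gives $m_*=O(m_0)$.

If $m\ge Cm_0$ with $C$ large, then $\kappa_0^2\delta^2\ge4\ell v$ for large $n$. Also $\ell/|\delta|=O(Hm_0^2)=o(\kappa_0)$, and $\eta\bar a^2\le v+\delta^2$ because $M(\star)\ge\eta$. Lemma C.1 and Proposition B.3, with $\alpha=2$, prove part 1.

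For the reverse bound on $m_*$, note that $\tanh$ is $1$-Lipschitz and $|\tanh(\frac12\log\frac pq)|=\Delta$. Hence $|\theta|\le\min(1,\Delta+\lambda|Z|)$ on $\mathcal S$, and $\int_{\mathcal S}\theta^2dM=O((p+q)H^2)$. The non-edges contribute

$$\theta(\star)^2M(\star)=\frac{(p-q)^2}{2(2-p-q)}\le\frac{(p+q)\Delta^2}{2\eta}.$$

By Proposition 2, $\Gamma=O((p+q)H^2)$, and $1-\Gamma$ is bounded below in terms of $\eta$. Thus $m_*=\Omega(m_0)$. Since $nm_0^2\ge\frac18\log n$, part 2 follows from part 2 of Theorem 3.

For part 3, the quantities $\Gamma$ and $m_*/m_{\rm GC}$ do not depend on $n$, and $m_{\rm GC}^2=2\ell v/\delta^2$ for the weight $f=\mathbf 1_{\mathcal S}$. On $\mathcal S$, the function $\theta$ has a positive density throughout $(-1,1)$, and $\tau_\chi\ge0$. So $f_\chi$ is not almost surely constant on $\mathcal S$, and the Cauchy–Schwarz step in (9) is strict for $f=\mathbf 1_{\mathcal S}$. This gives $\delta^2/v<\Gamma/(1-\Gamma)$, that is, $m_*<m_{\rm GC}$. ∎
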